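# Order-Optimal Lower Bounds on the Size of Preconditioners, with Application to Linearized ADMM

Claude

*Autonomous unpublished manuscript*

We study how far a symmetric positive-definite preconditioner can reduce the condition number of an $m\times m$ positive-definite matrix when its format, sparsity pattern, and coefficients may all depend on that matrix. Preconditioners are modeled as Schur complements of sparse matrices. For large even $m$, we show that there are matrices of any prescribed condition number that are not improved at all by any preconditioner with at most $cm^2$ nonzero entries, or by any preconditioner applied with at most $cm^2/\log m$ linear operations. Both orders are optimal. For every spectrum, we also determine the worst-case cost per application of reaching a target condition number, up to absolute constant factors in the cost and the target. For the linearized preconditioned ADMM with a constant penalty, this yields feasibility problems on which no preconditioners below these thresholds converge faster than suitable multiples of the identity.

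## 1. Introduction

In this paper, $\mathcal R^n$ and $\mathcal R^{m\times n}$ are the spaces of real vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For symmetric positive-definite (SPD) matrices $P,M$ of order $m\ge2$, we write $\kappa(PM)$ for the ratio of the extreme eigenvalues of $PM$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. Our starting point is the convex program

$$\min\{f(x)\mid A_1x=b_1,\ A_2x=b_2,\ x\in\mathcal X_1\cap\mathcal X_2\}.\tag{1}$$

Liang and Bai [1] assign a copy $x_i$ of the variable to each constraint. Their augmented Lagrangian is $f(x_1)+f(x_2)+q(x_1,x_2,\lambda)$, where

$$q=\sum_{i=1}^2\Big(\frac\beta2\|P_i^{1/2}(A_ix_i-b_i)\|^2-\langle\lambda_i,A_ix_i-b_i\rangle\Big)+\frac\beta2\|x_1-x_2\|^2-\langle\lambda_3,x_1-x_2\rangle$$

and $P_1,P_2$ are SPD. They derive an ergodic $\mathcal O(1/t)$ bound for the resulting preconditioned alternating direction method of multipliers (P-ADMM), and they linearize its subproblems for computation. Their linearization, written there for $P_i=I$, reads in general as

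$$\begin{aligned}
x_i^{k+1}&=\arg\min_{x_i\in\mathcal X_i}\Big\{f(x_i)+\langle\nabla_{x_i}q(x_1^k,x_2^k,\lambda^k),x_i\rangle+\frac{\beta}{2\eta}\|x_i-x_i^k\|^2\Big\},\\
\lambda_i^{k+1}&=\lambda_i^k-\beta P_i(A_ix_i^{k+1}-b_i),\qquad i=1,2,\\
\lambda_3^{k+1}&=\lambda_3^k-\beta(x_1^{k+1}-x_2^{k+1}).
\end{aligned}\tag{2}$$

We keep $\beta,\eta>0$ constant. Remark 8 of [1] suggests identity, diagonal, or tridiagonal matrices for $P_i$. We ask how much these, or any other inexpensive choices, can be guaranteed to achieve. The relevant quantity turns out to be $\kappa(P_iA_iA_i^T)$; see [2] for related links between conditioning and ADMM.

To treat different formats together, call a block matrix $Z$ a *representation* of a matrix $X$ if

$$Z=\begin{bmatrix}Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{bmatrix},\qquad X=Z_{11}-Z_{12}Z_{22}^{-1}Z_{21},\tag{3}$$

where $Z_{22}$ is nonsingular or empty. Thus $y=Xx$ is defined by the equations $y=Z_{11}x+Z_{12}z$ and $0=Z_{21}x+Z_{22}z$, with auxiliary unknowns $z$. The representation is *explicit* if these unknowns can be ordered so that $Z_{22}$ is triangular. In that case $Xx$ costs $\mathcal O(1)$ operations per nonzero entry of $Z$.

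Transposing or joining such systems represents transposes and sums without extra entries. A product $XX'$ needs one more unknown and one more entry per component of $X'x$. These three operations preserve explicitness. Inverting an $m\times m$ matrix needs $m$ more unknowns and $2m$ more entries. Consequently, the model contains:

- Sparse matrices, their inverses, incomplete Cholesky preconditioners, and low-rank corrections of these, all with $Z$ of order $\mathcal O(m)$.
- Every program of $t$ linear operations $z\leftarrow az'+bz''$, with at most $3t+m$ nonzero entries. This includes fast transforms and multigrid cycles.

If $Z$ represents an SPD matrix $P$, then $Z$ is nonsingular. Its order $L$ and its number $N$ of nonzero entries therefore satisfy $m\le L\le N\le L^2$. We measure $P$ by

$$N(P)=\min N,\qquad h(P)=\min N\log(eL^2/N),\tag{4}$$

with both minima taken over all representations. The coefficients are arbitrary real numbers, and the work of finding them is not counted.

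The closest earlier results fix the pattern or algebra of the preconditioner in advance. Forsythe and Straus [3] identified matrices that diagonal scaling cannot improve, and Eisenstat et al. [4] obtained a block version. Greenbaum and Rodrigue [5] studied optimal preconditioners with a given pattern. Serra Capizzano and Tyrtyshnikov [6] proved limitations of circulant-like preconditioners for multilevel matrices. Recent algorithms optimize over diagonal or other structured families [7–9], while the lower bounds of [10] count matrix–vector queries to an unknown matrix.

A fixed pattern is easy to defeat. If it omits an off-diagonal position $(i,j)$, testing with $e_i\pm e_j$ shows that it cannot improve $I+\frac12(e_ie_j^T+e_je_i^T)$. Yet the inverse of this matrix has only $m+2$ nonzero entries. We know of no earlier result excluding every improvement when the pattern and format are chosen after seeing the matrix. Dimension counts such as Valiant's [11] concern exact representation, whereas a useful preconditioner need not be close to the inverse.

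This paper makes two contributions. First, we locate, up to constant factors, the size below which a preconditioner may give no improvement whatever (Theorems 3 and 7). Second, for every spectrum we give matching bounds on the size needed to reach a target condition number, in the worst case over eigenvectors and up to constant factors in size and target (Theorems 4 and 6). Section 2 proves these results. Section 3 transfers them to scheme (2) on linear feasibility problems, and Section 4 concludes.

## 2. Complexity Analysis

Throughout this section,

$$M=U\operatorname{diag}(\mu_1,\dots,\mu_m)U^T,\qquad\mu_1\ge\dots\ge\mu_m>0,\tag{5}$$

where $U=[u_1,\dots,u_m]$ is orthogonal. We first record three known estimates.

**Lemma 1.** *(a) ([12, Theorem 5.17]) If $O$ is Haar distributed on $SO(d)$ and $F$ is $\Lambda$-Lipschitz in the Frobenius norm, then for $t>0$,*

$$\Pr\{F(O)\le\mathbb EF(O)-t\}\le\exp\big(-(d-2)t^2/(24\Lambda^2)\big).$$

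*(b) ([13, Lemma 2.2]) If $u$ is uniform on the unit sphere of $\mathcal R^d$ and $\Pi$ is an orthogonal projector of rank $j\ge1$, then $\Pr\{\|\Pi u\|^2\le tj/d\}\le(et)^{j/2}$ for $0<t<1$.*

*(c) ([14, Theorem 4.4.5]) There is an absolute constant $C_0$ such that every $m\times r$ random matrix, $r\le m$, with independent centered entries in $[-1,1]$ has norm at most $C_0\sqrt m$ with positive probability.*

Preconditioners can have unbounded coefficients and eigenvalues on many scales, so we discretize their graphs instead of their entries. For a symmetric $d\times d$ matrix $H$, put

$$Q(H)=\begin{bmatrix}I\\H\end{bmatrix}(I+H^2)^{-1/2},\qquad\Gamma(H)=Q(H)Q(H)^T.$$

Then $\Gamma(H)$ is the orthogonal projector onto the graph of $H$. The next proof combines a polynomial dimension count, in the spirit of [15], with the tensor-power rank argument of [16].

**Lemma 2.** *Let $m\le L\le N\le L^2$, and let $V\in\mathcal R^{m\times d}$ have orthonormal columns. Let $\mathcal H$ be any set of matrices $aV^TPV+bI$, where $a\ne0$, $b\in\mathcal R$, and $P$ is symmetric with a representation of order $L$ having $N$ nonzero entries. For every $\delta>0$, there is a subset of $\mathcal H$ with at most*

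$$(eL^2/N)^N\max\{2,L/\delta^2\}^{18N}\tag{6}$$

*elements that contains, for each $H\in\mathcal H$, some $H'$ with $\|\Gamma(H)-\Gamma(H')\|_F\le\delta$.*

*Proof.* There are at most $(eL^2/N)^N$ choices for the positions of the nonzero entries. Fix one. Then $H$ is represented by

$$\widetilde Z=\begin{bmatrix}aV^TZ_{11}V+bI&aV^TZ_{12}\\aZ_{21}V&aZ_{22}\end{bmatrix}.$$

This matrix has order at most $L$. It depends linearly on $N'=N+1$ parameters, namely $b$ and the entries of $aZ$.

Let $p(H)$ be the vector of all $d\times d$ minors of $Q(H)$. By the Cauchy–Binet formula, it is a unit vector. Writing $Q=Q(H)$ and $Q'=Q(H')$ and using $s\le e^{s-1}$, we also obtain

$$\langle p(H),p(H')\rangle^2=\det(Q^TQ')^2\le e^{\|Q^TQ'\|_F^2-d}=e^{-\|\Gamma(H)-\Gamma(H')\|_F^2/2}.\tag{7}$$

Up to fixed signs and a common factor, the entries of $p(H)$ are the minors of $H$ of all orders, including the empty minor $1$. By Schur's formula, each such minor multiplied by $\det(aZ_{22})$ is a minor of $\widetilde Z$. Hence $p(H)$ is a scalar multiple of the value of a fixed vector polynomial of degree at most $L$ in the $N'$ parameters. For each integer $t\ge1$, the vectors $p(H)^{\otimes t}$ therefore lie in a common space of dimension at most

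$$D=\binom{tL+N'}{N'}.$$

Put $x=\max\{2,L/\delta^2\}$ and $t=\lceil8N'x^2/L\rceil\le16N'x^2/L$. Then

$$2D\le\big(2e(1+16x^2)\big)^{N'}\le x^{9N'}\le e^{4N'x}\le e^{t\delta^2/2}.\tag{8}$$

Take $s$ matrices whose graph projectors are pairwise more than $\delta$ apart. Let $G$ be the Gram matrix of their vectors $p(H)^{\otimes t}$. By (7) and (8),

$$s^2=(\operatorname{tr}G)^2\le D\|G\|_F^2\le D\big(s+s^2e^{-t\delta^2/2}\big)\le Ds+s^2/2.$$

Thus $s\le2D\le x^{18N}$. Taking a maximal separated set for each pattern proves the lemma. $\square$

We call such a subset a *$\delta$-net*. Our first lower bound loses no constant factor in the condition number.

**Theorem 3.** *Let $U$ be Haar distributed on the orthogonal group, and let $1\le r\le m/2$ be an integer. With probability at least $1-e^{-cr^2}$, the inequality*

$$\kappa(PM)\ge\frac{\mu_r}{\mu_{m+1-r}}\tag{9}$$

*holds for all spectra in (5) and all SPD matrices $P$ with $h(P)\le cr^2$.*

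*Proof.* Since $h(P)\ge2$, we may assume $r\ge2$. Put $d=2r$. We may generate the first $r$ and last $r$ columns of $U$ as the columns of $VO$, where $V\in\mathcal R^{m\times d}$ is a uniform orthonormal frame and $O$ is independent and Haar distributed on $SO(d)$. Condition on $V$, and set

$$J=O\operatorname{diag}(I_r,-I_r)O^T.$$

*Step 1: a necessary condition for improvement.* The extreme eigenvalues of $PM$ are the extreme values of $x^TPx/x^TM^{-1}x$. For unit vectors $x\in\operatorname{span}(u_1,\dots,u_r)$ and $y\in\operatorname{span}(u_{m+1-r},\dots,u_m)$, it follows that

$$\kappa(PM)\ge\frac{\mu_r}{\mu_{m+1-r}}\cdot\frac{x^TPx}{y^TPy}.$$

This is the test underlying [3]. If (9) fails, some $\theta$ satisfies $x^TPx<\theta<y^TPy$ for all such $x,y$. For every $a>0$, the matrix $H=aV^T(\theta I-P)V$ then satisfies

$$JH+HJ\succ0.\tag{10}$$

In particular, $H$ is nonsingular. We can therefore choose $a$ so that $\operatorname{tr}(I+H^2)^{-1}=d/2$. Call a symmetric matrix with this property *balanced*.

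*Step 2: a stable test for (10).* Define

$$Y=\Gamma(H)\begin{bmatrix}0&J\\J&0\end{bmatrix}\Gamma(H),\qquad\Phi(H,O)=\operatorname{tr}Y^2-\operatorname{tr}Y.$$

We have $\|Y\|\le1$, and the nonzero eigenvalues of $Y$ are those of

$$(I+H^2)^{-1/2}(JH+HJ)(I+H^2)^{-1/2}.\tag{11}$$

Hence (10) implies $0\preceq Y\preceq I$, so that $\Phi(H,O)\le0$. Replacing $Y$ by another symmetric contraction $Y'$ of order $2d$ changes $\Phi$ by at most $3\sqrt{2d}\|Y-Y'\|_F$. Therefore

$$|\Phi(H,O)-\Phi(H',O')|\le6\sqrt{2d}\,\|\Gamma(H)-\Gamma(H')\|_F+12\sqrt d\,\|O-O'\|_F.\tag{12}$$

*Step 3: one fixed balanced matrix.* Let $H'$ be balanced, with eigenvalues $\tan\vartheta_i$, where $|\vartheta_i|<\pi/2$. In its eigenbasis, the corresponding matrix (11) has entries $J_{ij}\sin(\vartheta_i+\vartheta_j)$.

The law of $J$ is orthogonally invariant, and $(1+J_{ii})/2$ has the beta distribution with parameters $(d/4,d/4)$. Together with $J^2=I$, this gives

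$$\mathbb EJ_{ii}=0,\qquad\mathbb EJ_{ii}^2=\frac2{d+2},\qquad\mathbb EJ_{ij}^2=\frac d{(d-1)(d+2)}\quad(i\ne j).$$

Balance means that $\sum_i\cos^2\vartheta_i=\sum_i\sin^2\vartheta_i=d/2$. Consequently,

$$\mathbb E\Phi(H',O)\ge\frac{\sum_{i,j}\sin^2(\vartheta_i+\vartheta_j)}{d+2}=\frac{d^2/2+2(\sum_i\sin\vartheta_i\cos\vartheta_i)^2}{d+2}\ge\frac d4.$$

By (12) and Lemma 1(a), there is an absolute constant $c_1\in(0,1)$ such that

$$\Pr\{\Phi(H',O)\le d/8\}\le e^{-c_1r^2}.\tag{13}$$

*Step 4: all preconditioners.* Put $h_0=c_1r^2/148$ and $\delta=\sqrt d/68$. Every admissible pair $(L,N)$ with $N\log(eL^2/N)\le h_0$ satisfies $L\le N\le h_0\le r^2$. There are at most $h_0^2\le e^{2h_0}$ such pairs. For each of them,

$$L/\delta^2=2312L/r\le e^8L^2/N,$$

so (6) is at most $e^{145h_0}$. Apply Lemma 2 to the balanced matrices belonging to each pair. The resulting nets do not depend on $O$ and have at most $e^{147h_0}$ elements in total.

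If (9) fails for some $P$ with $h(P)\le h_0$, Steps 1 and 2 give a net point $H'$ with

$$\Phi(H',O)\le6\sqrt{2d}\,\delta\le d/8.$$

By (13), this has probability at most $e^{147h_0-c_1r^2}=e^{-h_0}$. $\square$

We next consider larger improvements. For $a>0$ and $K\ge1$, define

$$d_i(a,K)=\max\Big\{0,\log\frac a{\mu_i},\log\frac{\mu_i}{aK}\Big\},\qquad\Psi(K)=\min_{a>0}\sum_{i=1}^m\min\Big\{1,\frac{d_i(a,K)}{\log m}\Big\}.\tag{14}$$

Thus $\Psi(K)$ counts the eigenvalues outside the best window $[a,aK]$, with fractional weights for those within a factor $m$ of it. It is nonincreasing in $K$.

**Theorem 4.** *Let $U$ be Haar distributed. With probability at least $1-e^{-m}$, for all spectra in (5), all $K\ge1$, and all SPD matrices $P$,*

$$\kappa(PM)\le K\quad\Longrightarrow\quad N(P)\ge cm\big(1+\Psi(2000K)\big).\tag{15}$$

*Proof.* Scaling $P$ changes neither side of (15), so we normalize its $\lceil m/2\rceil$th largest eigenvalue to be $1$. The lower right block of $\Gamma(P)$ is $T=P^2(I+P^2)^{-1}$. Put

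$$\tau_i(P)=\min\{u_i^TTu_i,\ u_i^T(I-T)u_i\},\qquad\xi_i(P)=\max\Big\{0,\log\frac1{8e\tau_i(P)}\Big\}.$$

First fix a normalized $P$. Each of $T$ and $I-T$ dominates one half of an orthogonal projector of rank at least $m/2$. Given at most $m/4$ other columns of $U$, the column $u_i$ is uniform on the unit sphere of their orthogonal complement. This complement meets the range of either projector in dimension at least $m/4$. Lemma 1(b) thus gives the conditional bounds

$$\Pr\{\xi_i>x\}\le2e^{-mx/8}\quad(x\ge0),\qquad\mathbb Ee^{m\xi_i/16}\le3.$$

Split the indices into four groups of at most $\lceil m/4\rceil$ elements. Successive conditioning within each group, followed by Hölder's inequality across the groups, yields

$$\mathbb E\exp\Big(\frac m{64}\sum_i\xi_i(P)\Big)\le3^{m/4}.\tag{16}$$

For $m\le N\le m^2$, apply Lemma 2 with $V=I$ and $\delta=1/m$, taking the union over $L\le N$. The normalized SPD matrices with $N(P)=N$ then have a net of at most $N(eN)^Nm^{72N}\le m^{77N}$ points. By (16) and Markov's inequality, every point $P'$ of every such net satisfies

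$$\frac m{64}\sum_i\xi_i(P')\le80N\log m,\tag{17}$$

except on an event of probability at most $3^{m/4}\sum_{N\ge m}m^{-3N}\le e^{-m}$.

Assume (17), and let $\kappa(PM)\le K$. For some $a>0$ we have $aM^{-1}\preceq P\preceq aKM^{-1}$. Since $T\preceq P$ and $I-T\preceq P^{-1}$, it follows that $\tau_i(P)\le e^{-d_i(a,K)}$. The net point approximating $P$ therefore satisfies

$$\tau_i(P')\le e^{-d_i(a,K)}+1/m\le2e^{-\min\{d_i(a,K),\log m\}}.$$

Put $\gamma=16e$. If $m\ge\gamma^2$, this implies

$$\xi_i(P')\ge\tfrac12\min\{d_i(a/\gamma,\gamma^2K),\log m\}.$$

Summing and using (17), we obtain $\Psi(\gamma^2K)\le10240N(P)/m$. The same bound holds when $m<\gamma^2$, because $\Psi\le m$ and $N(P)\ge m$. Since $\gamma^2<2000$ and $N(P)\ge m$, (15) follows. $\square$

The matching constructions use randomized rounding and Lupanov's method of tabulating short linear forms [17].

**Lemma 5.** *Let $X$ be a symmetric matrix of order $m$ with nonzero eigenvalues $s_1,\dots,s_r$, and let $\ell\ge1$ be an integer. There is a matrix $\widehat X=WDW^T$, with $W\in\mathcal R^{m\times r}$ and $D$ diagonal, such that $\|\widehat X-X\|\le1/2$. Both $W$ and $\widehat X$ have explicit representations with at most $5r2^\ell$ auxiliary unknowns and at most*

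$$C\Big(m+r2^\ell+m\sum_{j=1}^r\min\Big\{1,\frac{\log(2+|s_j|)}\ell\Big\}\Big)\tag{18}$$

*nonzero entries.*

*Proof.* Write $X=V\Sigma V^T$, where $V^TV=I$ and $\Sigma=\operatorname{diag}(s_j)$. Put $\Omega=\operatorname{diag}(1+|s_j|)$. Round the entries of $5C_0\sqrt m\,V\Omega$ independently and without bias to neighboring integers. By Lemma 1(c), some outcome $W$ satisfies

$$\widehat V:=\frac{W\Omega^{-1}}{5C_0\sqrt m}=V+E\Omega^{-1},\qquad\|E\|\le\frac15.$$

Then $\widehat X=\widehat V\Sigma\widehat V^T$ differs from $X$ by at most $2/5+1/25<1/2$.

Encode each integer $w$ by a prefix-free binary word of length $l(w)\le C\log(2+|w|)$. Cut each row of $W$ greedily into runs of consecutive entries with total code length at most $\ell$. An entry with a longer code forms a run by itself. Any two consecutive runs have $\sum\min\{\ell,l(w)\}\ge\ell$, so the total number of runs is at most

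$$m+2\sum_{i,j}\min\{1,l(W_{ij})/\ell\}.$$

The mean absolute entry of column $j$ is at most $5C_0(1+|s_j|)+1$. By concavity of $x\mapsto\min\{1,C\log(2+x)/\ell\}$, the number of runs is bounded by (18).

A run of code length at most $\ell$ is determined by its first column and its binary string. There are at most $r2^{\ell+1}$ possibilities. Introduce one auxiliary unknown for the linear form of each possibility. It is obtained from the form of a shorter run by one linear operation. Each component of $Wx$ now needs one coefficient per run, which represents $W$. Transposition and multiplication give the representation of $WDW^T$. $\square$

**Theorem 6.** *For every SPD matrix $M$ and every $K\ge1$, there is an SPD matrix $P$ with $\kappa(PM)\le576K$ that has an explicit representation with at most $Cm(1+\Psi(K))$ nonzero entries.*

*Proof.* We compress the familiar preconditioner that rescales outlying eigenvectors; see, for example, [18]. Scale $M$ so that $a=1$ attains the minimum in (14). Write $d_i=d_i(1,K)$ and $\Psi=\Psi(K)$. We use Lemma 5 with $\ell=\lceil\frac12\log_2m\rceil$, for which (18) is at most

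$$Cm\Big(1+\sum_j\min\Big\{1,\frac{\log(2+|s_j|)}{\log m}\Big\}\Big).\tag{19}$$

*Large eigenvalues.* Let $Y$ have the eigenvectors of $M$, with eigenvalue $y_i=\sqrt{\mu_i/K}$ for the $r$ indices with $\mu_i>2K$, and eigenvalue $1$ otherwise. These $r$ indices satisfy $d_i=2\log y_i>\log2$, so $r\le C\Psi\log m$. We construct a matrix $B$, explicitly represented with at most $Cm(1+\Psi)$ entries, such that $BY$ has all singular values in $[1/2,2]$.

Suppose first that $r\le m/\log m$. Lemma 5 applied to $Y-I$ gives $\widehat Y=I+WDW^T$ with $\|\widehat Y-Y\|\le1/2$. Since $Y\succeq I$, the matrix $B=\widehat Y^{-1}$ has the required singular value property. Moreover,

$$B=I-WD(I+W^TWD)^{-1}W^T.$$

The full middle factor adds only $r^2\le Cm\Psi$ entries to (19).

Suppose next that $r>m/\log m$. Put $S_j=2^{2^j}$ for $j\ge0$, and group the indices according to $S_j^{1/2}<y_i\le S_j$. Let $Y_j$ agree with $Y$ on the eigenvectors of group $j$ and with the identity on their orthogonal complement. Applying Lemma 5 to $4S_j^2(Y_j^{-1}-I)$ gives $B_j$ with

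$$\|B_j-Y_j^{-1}\|\le1/(8S_j^2).$$

For an empty group, take $B_j=I$ at no cost. Let $B=B_0B_1\cdots$, a finite product. Every partial product of the $B_j$ has norm at most $2$, and $\|Y_j\cdots Y_0\|\le S_j$. Telescoping gives

$$\|BY-I\|\le\sum_j\|B_0\cdots B_{j-1}(B_j-Y_j^{-1})Y_j\cdots Y_0\|\le\sum_j\frac1{4S_j}<\frac12.$$

In group $j$ we have $\log(2+4S_j^2)\le Cd_i$. By (19), the total cost is at most $Cm\Psi$ plus $Cm$ per nonempty group. A nonempty group with $S_j\ge m$ contributes at least $1$ to $\Psi$. The other groups number at most $C\log m\le C\Psi$, because $\Psi\ge cm/\log^2m$ in this case. This completes the construction of $B$.

*Small eigenvalues.* Put $M'=BMB^T=(BY)(Y^{-1}MY^{-1})(BY)^T$. By the min–max principle, its ordered eigenvalues satisfy

$$\tfrac14\min\{\mu_i,1\}\le\mu_i'\le8K.$$

Let $G$ have the eigenvectors of $M'$, with eigenvalue $(\mu_i')^{-1/2}$ when $\mu_i'<1/8$, and eigenvalue $1$ otherwise. In the first case, $\mu_i<1/2$ and $(\mu_i')^{-1/2}\le2e^{d_i/2}$. Lemma 5 applied to $G-I$ therefore gives a symmetric $\widehat G$ with $\|\widehat G-G\|\le1/2$, at cost at most $Cm(1+\Psi)$.

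The spectrum of $GM'G$ lies in $[1/8,8K]$, and $\widehat GG^{-1}$ has singular values in $[1/2,3/2]$. Thus $P=B^T\widehat G^2B$ satisfies

$$\kappa(PM)=\kappa(\widehat GM'\widehat G)\le9\cdot64K.\qquad\square$$

We can now locate the threshold for any improvement, including its dependence on the number of auxiliary unknowns.

**Theorem 7.** *Let $m$ be even and $1\le\alpha\le m$.*

*(a) Let $U$ be Haar distributed, and let $M$ have the eigenvalues $\kappa_0>1$ and $1$, each with multiplicity $m/2$. With probability at least $1-e^{-cm^2}$, every SPD matrix $P$ having a representation with*

$$L\le\alpha m,\qquad N\le\frac{cm^2}{\log(2\alpha)}\tag{20}$$

*satisfies $\kappa(PM)\ge\kappa_0$.*

*(b) Every SPD matrix $M$ with $\kappa(M)\ge4$ admits an SPD matrix $P$ with $\kappa(PM)\le\kappa(M)/2$ and an explicit representation with $L\le\alpha m$ and $N\le Cm^2/\log(2\alpha)$.*

*Proof.* (a) The function $N\log(e\alpha^2m^2/N)$ increases for $N\le\alpha^2m^2$. Thus $N\le\varepsilon m^2/\log(2\alpha)$, with $\varepsilon\le1/2$, gives

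$$h(P)\le C\varepsilon\log(e/\varepsilon)\,m^2.$$

Take $\varepsilon$ small and apply Theorem 3 with $r=m/2$.

(b) For $\alpha<36$, take $P=M^{-1}$. Otherwise, choose $t\in(0,1]$ with $\kappa(M)^t=4$ and put $X=2(M/\mu_1)^{-t}$. The spectrum of $X$ lies in $[2,8]$, and $\kappa(XM)=\kappa(M)/4$. Lemma 5 with $\ell=\lfloor\frac12\log_2\alpha\rfloor$ gives $P=\widehat X$ with $\frac34X\preceq P\preceq\frac54X$. Hence $\kappa(PM)\le5\kappa(M)/12$. Its representation has order at most $m+5m\sqrt\alpha\le\alpha m$, and (18) is at most $Cm^2/\log(2\alpha)$. $\square$

*Remark 8.* Bounded $\alpha$ covers sparse matrices, sparse inverses, and incomplete factorizations with freely chosen patterns, and gives the threshold $m^2$. For $\alpha=m$ the restriction on $L$ is redundant, and the threshold is $m^2/\log m$. For the spectrum in part (a) and $1\le K\le\kappa_0$,

$$\Psi(K)=\frac m2\min\Big\{1,\frac{\log(\kappa_0/K)}{\log m}\Big\}.$$

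By Theorem 4, for fixed $\varepsilon>0$ and large $m$, a gain of $m^\varepsilon$ on these matrices already requires order $m^2$ entries, as many as the dense inverse.

## 3. Hard Examples for the Linearized P-ADMM

In this section, $f=0$, $n=2m$, $\mathcal X_1=\mathcal X_2=\mathcal R^n$, and $A_1,A_2\in\mathcal R^{m\times n}$ stack to a nonsingular matrix. The vectors $b_1,b_2$ are arbitrary. Problem (1) has a unique solution $x^*$, and (2) is an affine iteration with fixed point $(x^*,x^*,0)$. Let $\rho(P_1,P_2,\eta)$ be its spectral radius, which is its worst-case asymptotic convergence factor. Write

$$M_i=A_iA_i^T,\qquad\bar\kappa=\max_{i=1,2}\kappa(P_iM_i).$$

**Lemma 9.** *The factor $\rho$ is independent of $\beta$ and has the following properties.*

*(a) For every $\eta>0$, we have $\rho^2\ge1-4/(3\bar\kappa)$.*

*(b) If $A_1A_2^T=0$ and each $P_iM_i$ has largest eigenvalue $1$, then $\rho(P_1,P_2,1/3)^2\le1-1/(9\bar\kappa)$.*

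*(c) If $A_1A_2^T=0$ and $\kappa(P_iM_i)\ge\kappa(M_i)$ for $i=1,2$, then there are $\theta_1,\theta_2>0$ such that*

$$\rho(\theta_1I,\theta_2I,\eta)\le\rho(P_1,P_2,\eta)\qquad\text{for all }\eta>0.\tag{21}$$

*Proof.* Introduce the invertible change of variables

$$\mathbf A=\begin{bmatrix}P_1^{1/2}A_1&0\\0&P_2^{1/2}A_2\\I&-I\end{bmatrix},\qquad w=\mathbf A\begin{pmatrix}x_1-x^*\\x_2-x^*\end{pmatrix},\qquad v=\frac1\beta\begin{pmatrix}P_1^{-1/2}\lambda_1\\P_2^{-1/2}\lambda_2\\\lambda_3\end{pmatrix}.$$

With $S=\eta\mathbf A\mathbf A^T$, scheme (2) becomes

$$w^{k+1}=w^k-S(w^k-v^k),\qquad v^{k+1}=v^k-w^{k+1}.$$

Each eigenvalue $s$ of $S$ contributes the roots of $z^2-2(1-s)z+(1-s)$. Their largest modulus is

$$\varrho(s)=\begin{cases}\sqrt{1-s},&0<s\le1,\\s-1+\sqrt{s(s-1)},&s\ge1.\end{cases}$$

This function decreases on $(0,1]$, increases afterwards, and equals $1$ at $s=4/3$.

For (a), we may assume $\rho<1$, so all eigenvalues of $S$ are below $4/3$. Since $\eta P_i^{1/2}M_iP_i^{1/2}$ is a principal submatrix of $S$, we have $\kappa(S)\ge\bar\kappa$. The smallest eigenvalue $s$ is therefore at most $4/(3\bar\kappa)$, and $\varrho(s)^2\ge1-s$.

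If $A_1A_2^T=0$, then $\mathbf A^T\mathbf A$ is orthogonally similar to the direct sum of the blocks

$$\begin{bmatrix}1+\mu&-1\\-1&1\end{bmatrix},$$

where $\mu$ runs through the eigenvalues of $P_1M_1$ and $P_2M_2$. For $\mu\le1$, the eigenvalues of this block lie in $[\mu/3,3]$, which proves (b).

For (c), choose $\theta_i$ so that the spectrum of $\theta_iM_i$ lies between the extreme eigenvalues of $P_iM_i$. Both eigenvalues of the block are nondecreasing in $\mu$, and $\varrho$ attains its maximum over any closed interval at an endpoint. This proves (21). $\square$

**Theorem 10.** *Let $A_1=[M^{1/2},0]$ and $A_2=[0,M^{1/2}]$, with $M$ as in (5).*

*(a) Let $M$ be as in Theorem 7(a). On the event in that theorem, every pair $P_1,P_2$ with representations obeying (20) satisfies (21) for some $\theta_1,\theta_2>0$. Moreover, $\rho(P_1,P_2,\eta)^2\ge1-4/(3\kappa_0)$ for all $\eta>0$.*

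*(b) On the event in Theorem 4, for every spectrum and every $K\ge1$, the bound $\rho^2\le1-1/K$ requires*

$$N(P_i)\ge cm\big(1+\Psi(3000K)\big),\qquad i=1,2.$$

*Conversely, for every $U$, there are explicitly represented preconditioners with at most $Cm(1+\Psi(K))$ entries for which $\rho(P_1,P_2,1/3)^2\le1-1/(5184K)$.*

*Proof.* Here $M_1=M_2=M$ and $A_1A_2^T=0$. Part (a) follows from Theorem 7(a) and Lemma 9(a),(c). In part (b), Lemma 9(a) gives $\bar\kappa\le4K/3$, so Theorem 4 applies. For the converse, rescale the preconditioner of Theorem 6 and use Lemma 9(b). $\square$

The obstruction also occurs for ordinary random data.

*Example 11.* Let $A\in\mathcal R^{m\times2m}$ have independent standard normal entries, and put $M=AA^T$. For any sequence $h_m=o(m^2)$ and any fixed $\varepsilon>0$, with probability tending to $1$,

$$\kappa(PM)\ge(1-\varepsilon)\kappa(M)\qquad\text{for all SPD }P\text{ with }h(P)\le h_m.\tag{22}$$

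Indeed, $M$ has the form (5) with $U$ Haar distributed. Choose $r\to\infty$ with $r=o(m)$ and $cr^2\ge h_m$. The spectral distribution of $M/(2m)$ converges to the Marchenko–Pastur law on $[(1-2^{-1/2})^2,(1+2^{-1/2})^2]$, and its extreme eigenvalues converge to the endpoints [19]. Hence $\mu_r/\mu_1\to1$ and $\mu_{m+1-r}/\mu_m\to1$ in probability, and Theorem 3 gives (22).

In particular, the best diagonal or tridiagonal preconditioner gains only a factor $1+o(1)$ on these data. The same is true of the best preconditioner with any prescribed number $o(m^2)$ of freely placed nonzero entries.

## 4. Conclusion

A guaranteed reduction of the condition number requires order $m^2$ nonzero entries in the usual sparse formats, and order $m^2/\log m$ operations in a general linear program. These orders also suffice. For a prescribed spectrum, the worst-case cost per application of reaching condition number $K$ is $m(1+\Psi(K))$, up to constant factors in the cost and in $K$. On the feasibility problems of Section 3, the same quantities govern the convergence factor of the linearized P-ADMM.

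The hard matrices are random and the constants are not optimized, so the lower bounds are informative only in high dimension. The convergence results concern scheme (2) with a constant penalty. They do not cover exactly solved subproblems, growing penalties, or Krylov methods that exploit eigenvalue clustering. We have not obtained explicit matrices with the property in Theorem 7(a), or the exact constant in the threshold.
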